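# Near-optimal release of the spectrum of a large-dimensional Gaussian sample covariance matrix under differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private spectral inference can be carried out by privatizing the sample eigenvalues once and computing every statistic from the release. When the dimension $d$ is proportional to the sample size $n$, the Laplace release of Sang et al. (2025) perturbs each eigenvalue by a non-vanishing amount. We determine how far any mechanism can improve on it. Consider centered Gaussian data whose covariance matrix is arbitrary subject to a known bound on its norm, and let $1/n\le\varepsilon\le1$. Up to logarithmic factors, the minimax mean absolute error per eigenvalue under $\varepsilon$-differential privacy is
$$
n^{-1}+(n^{3/2}\varepsilon)^{-4/5}+(n\varepsilon)^{-2}.
$$
Thus the whole spectrum can be released with average error nearly $1/n$ whenever $\varepsilon\ge n^{-1/4}$, and the exponent $1/4$ is sharp. The mechanism is private on all datasets and needs no regularity of the limiting spectrum. It is not computationally efficient.

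## 1 Introduction

Many tests for a large covariance matrix use only the sample eigenvalues. A curator of sensitive data can therefore publish one privatized spectrum and leave the choice of statistic to the analyst. Sang, Zeng, Zhu and Zheng (2025) develop this approach for testing $H_0:\Sigma=I_d$ when $d/n\to y\in(0,\infty)$. Let $K=\min\{d,n\}$, and let $\lambda_1\ge\dots\ge\lambda_K$ be the leading eigenvalues of $n^{-1}X^\top X$. They add to each $\lambda_i$ independent Laplace noise with scale of order $d/(n\varepsilon)$. This noise slows the convergence of linear spectral statistics from $1/n$ to $1/\sqrt n$, which is also the detection rate of their test.

We ask how much of this loss is forced by privacy. For a data matrix $X$ with $n$ independent $\mathcal N(0,\Sigma)$ rows, define
$$
\mathcal R_n(\varepsilon,\delta):=\inf_{\hat\lambda}\ \sup_{\|\Sigma\|\le1}\ \mathbb E\Big\{\frac1K\sum_{1\le i\le K}|\hat\lambda_i-\lambda_i|\Big\},\tag{1.1}
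$$
where $\hat\lambda$ ranges over all $(\varepsilon,\delta)$-differentially private mechanisms. This loss bounds the error of $K^{-1}\sum_i f(\hat\lambda_i)$ simultaneously for all 1-Lipschitz $f$.

We prove that, for $d\asymp n$ and $1/n\le\varepsilon\le1$, the risk $\mathcal R_n(\varepsilon,0)$ agrees up to logarithmic factors with
$$
\phi_n(\varepsilon):=\frac1n+\frac1{(n^{3/2}\varepsilon)^{4/5}}+\frac1{(n\varepsilon)^2}.\tag{1.2}
$$
Each term dominates in one regime.

| Privacy parameter | Minimax error, up to logarithms |
|---|---|
| $n^{-1/4}\le\varepsilon\le1$ | $n^{-1}$ |
| $n^{-2/3}\le\varepsilon\le n^{-1/4}$ | $n^{-6/5}\varepsilon^{-4/5}$ |
| $n^{-1}\le\varepsilon\le n^{-2/3}$ | $n^{-2}\varepsilon^{-2}$ |

The exponent $4/5$ comes from spectra with many small components. Place $m$ population eigenvalues at spacing of order $1/m$, each with multiplicity a small multiple of $n/m^2$. The sample spectrum then resolves these clusters. One observation measures the position of a cluster with standard deviation $m/\sqrt n$. Estimating all $m$ positions privately costs an error of $m^{3/2}/(n^{3/2}\varepsilon)$ in each, which reaches the spacing when $m\asymp(n^{3/2}\varepsilon)^{2/5}$. The resulting loss is $m^{-2}$.

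The main work is to show that no spectrum is harder than this example. We prove that all large subsamples of a Gaussian dataset have nearly the same singular values. We then learn the analytic function in the Marchenko–Pastur equation at successively finer resolutions. The fine resolutions are the most expensive to privatize, but they are needed only where the spectral density is small, and the sensitivity is small there too.

### 1.1 Related work and discussion

Adding noise to each eigenvalue is a standard step in private covariance estimation (Amin et al., 2019; Dong et al., 2022). Sang et al. (2025), the work closest to ours, analyze it with random matrix theory. For isotropic data with $d\asymp n$ and $\varepsilon\le1$, all of these methods add noise of at least constant order.

Releasing the whole matrix does not avoid the difficulty. The optimal worst-case bounds of d'Orsi et al. (2026) show that in this regime no purely private release beats the zero matrix in nuclear norm by more than a constant factor. Cai et al. (2024) treat spiked models, and Brown et al. (2026) estimate an individual eigenvalue as a monotone statistic. We know of no earlier determination of (1.1).

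Several of our tools are borrowed. Scoring a candidate by the number of records that must be changed is the inverse sensitivity method (Asi and Duchi, 2020; Asi et al., 2023; Hopkins et al., 2023). Narayanan (2022) defines typical Gaussian datasets through all their subsets in private mean testing. Our discretization of analytic functions follows Kolmogorov and Tikhomirov (1959), and our use of the inverse of the Stieltjes transform is modeled on Biane (1997). The lower bounds apply fingerprinting (Bun et al., 2014), in the score form of Cai et al. (2023), and the volume argument of Hardt and Talwar (2010).

The local laws of Knowles and Yin (2017) and Ma and Misiakiewicz (2026) are stated for regular parts of the spectrum. Our hard examples have a growing number of components, so we include a proof of the auxiliary Gaussian local law that we need. It is a discrete form of the method of characteristics (Huang and Landon, 2019; von Soosten and Warzel, 2019).

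### 1.2 Organization

Section 2 fixes notation and recalls background. Section 3 gives the mechanism, its accuracy, the lower bounds and a consequence for testing. Section 4 lists limitations. Appendix A proves the main results, using technical lemmas from Appendix B.

## 2 Notation and preliminaries

### 2.1 Notation

Write $L=\log n$. Positive constants $c,C$ may change between occurrences and depend only on the constant $Y$ in Assumption 1. Every statement is for $n\ge n_0(Y)$. The upper half-plane is $\mathbb C^+$, and $\mathrm dA$ is area measure. The Wasserstein distance $W_1$ is the $L^1$ distance between distribution functions, or equivalently between quantile functions.

For $I\subset\{1,\dots,n\}$, let $X_I$ consist of the rows of $X$ indexed by $I$. Let $s(X_I)$ be the decreasing vector of singular values of $X_I/\sqrt n$, padded with zeros to length $|I|$. For a vector $s$, put $\nu_s=n^{-1}\sum_i\delta_{s_i^2}$. In particular, $\nu_X:=\nu_{s(X)}$ is the empirical spectral distribution of $n^{-1}XX^\top$.

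### 2.2 Review on differential privacy

**Definition 1.** A mechanism $\mathcal M$ on $\mathbb R^{n\times d}$ is $(\varepsilon,\delta)$-DP if
$$
\mathbb P\{\mathcal M(X)\in B\}\le e^\varepsilon\,\mathbb P\{\mathcal M(X')\in B\}+\delta
$$
for every event $B$ and all $X,X'$ differing in one row. It is $\varepsilon$-DP if this holds with $\delta=0$.

Post-processing preserves privacy, and the parameters $\varepsilon$ add under adaptive composition (Dwork and Roth, 2014).

**Lemma 1** (Exponential mechanism; McSherry and Talwar, 2007). *Let $\mathcal P$ be finite. Suppose that each score $D(X,P)$, $P\in\mathcal P$, changes by at most one when a row is replaced. Sampling $P$ with probability proportional to $\exp\{-\varepsilon D(X,P)/2\}$ is $\varepsilon$-DP. With probability at least $1-e^{-u}$, the sampled score exceeds the minimum by at most $2(\log|\mathcal P|+u)/\varepsilon$.*

### 2.3 Preliminaries in random matrix theory

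For a finite measure $\nu$ on $[0,\infty)$, let $g_\nu(z)=\int(z-x)^{-1}\mathrm d\nu(x)$. If $r>0$ is not an atom, Cauchy's formula gives
$$
\nu([0,r])=\frac1\pi\int_0^\pi \operatorname{Re}\{re^{i\alpha}g_\nu(re^{i\alpha})\}\,\mathrm d\alpha.\tag{2.1}
$$
For $t\in[0,1]^d$, define
$$
\psi_t(w)=w+\frac1n\sum_{a=1}^d\frac{t_aw}{w-t_a},\qquad
\gamma_t(w)=\frac1n\sum_{a=1}^d\frac{t_a^2}{|w-t_a|^2},\qquad
\tilde\gamma_t(w)=\frac1n\sum_{a=1}^d\frac{t_a}{|w-t_a|^2}.
$$
Then $\tilde\gamma_t\ge\gamma_t$, and
$$
\psi_t(w)=\{1-\gamma_t(w)\}w+\tilde\gamma_t(w)|w|^2.\tag{2.2}
$$

**Lemma 2** (Generalized Marchenko–Pastur law; Silverstein and Bai, 1995). *For $0\le\theta\le1/2$, there is a compactly supported measure $\mu_{t,\theta}$ on $[0,\infty)$, of mass $1-\theta$, whose transform $g_{t,\theta}$ has the following property. For each $z\in\mathbb C^+$, the number $w_{t,\theta}(z)=1/g_{t,\theta}(z)$ is the unique solution $w\in\mathbb C^+$ of*
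$$
\psi_t(w)-\theta w=z.\tag{2.3}
$$

This is the usual companion law for $(1-\theta)n$ observations, written with normalization $1/n$. We omit the subscript $\theta$ when it is zero. If $d\le Yn$, then $\mu_t$ is supported in $[0,R]$, where $R:=(2+\sqrt Y)^2$.

## 3 Privatized release of the sample spectrum

We work under two assumptions.

**Assumption 1** (Dimension and privacy). For a fixed $Y\ge1$, we have $1/Y\le d/n\le Y$ and $1/n\le\varepsilon\le1$.

**Assumption 2** (Gaussian data). The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\|\Sigma\|\le1$. The vector of eigenvalues of $\Sigma$ is $t\in[0,1]^d$.

Any other known bound on $\|\Sigma\|$ is handled by rescaling. Assumption 2 is used for accuracy and plays no role in the privacy guarantee.

### 3.1 Sensitivity analysis

The first result compares all subsamples of a given size.

**Theorem 1.** *Under Assumption 2, let $1\le k\le n/2$, and let $f:\mathbb R^{n-k}\to\mathbb R$ be 1-Lipschitz for the Euclidean norm. There is an absolute constant $C_1$ such that, with probability at least $1-n^{-8}$,*
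$$
\max_{|I|=|I'|=n-k}\big|f(s(X_I))-f(s(X_{I'}))\big|\le\frac{C_1kL}{n}.
$$

The next lemma locates the spectrum of one fixed subsample. Let $\Omega=\{z:|z|\le n,\ \operatorname{Im}z\ge n^{-2}\}$. Let $\mathcal S_{t,k}$ be the closed set of $s\in[0,\infty)^{n-k}$ such that
$$
|g_{\nu_s}(z)-g_{t,k/n}(z)|\le\frac{L^9}{n\operatorname{Im}z}\qquad\text{for all }z\in\Omega.\tag{3.1}
$$

**Lemma 3** (Local law). *Under Assumptions 1–2, fix $I$ with $|I|=n-k\ge n/2$. Then $s(X_I)\in\mathcal S_{t,k}$ with probability at least $1-n^{-6}$. Moreover, $\mathbb E\,W_1(\nu_X,\mu_t)\le CL^{10}/n$.*

Define the set of datasets typical for $t$ by
$$
\mathcal G_t=\Big\{X:\ \operatorname{dist}(s(X_I),\mathcal S_{t,k})\le \frac{C_1kL}{n}\ \text{ for all }1\le k\le \frac n2\text{ and }|I|=n-k\Big\}.
$$
Apply Theorem 1 to $f=\operatorname{dist}(\cdot,\mathcal S_{t,k})$, use Lemma 3, and sum the failure probabilities over $k$. This gives
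$$
\mathbb P(X\in\mathcal G_t)\ge1-n^{-5}.\tag{3.2}
$$

### 3.2 Release procedure and its guarantees

Set $h=L^6\phi_n(\varepsilon)^{1/2}$. When $h\le1/4$, let $\beta_j=2^{-j}\pi$, and let $J$ be the least index with $\beta_J\le h/\sqrt R$.

**Lemma 4.** *Under Assumption 1, suppose $h\le1/4$. There are nested finite partitions $\mathcal P_1,\dots,\mathcal P_J$ of $[0,1]^d$ with $\log|\mathcal P_j|\le CL^3/\beta_j$ such that, whenever $t,t'$ share a cell of $\mathcal P_j$,*
$$
|\psi_t(w)-\psi_{t'}(w)|\le n^{-5}\qquad\text{for }n^{-1}\le|w|\le n,\quad \beta_j\le\arg w<\pi.
$$

For a cell $P$, let $D(X,P)$ be the least number of rows that must be replaced to move $X$ into $\bigcup_{t\in P}\mathcal G_t$. This score is Borel, because the cells constructed below are $\sigma$-compact and $\{(t,X):X\in\mathcal G_t\}$ is closed.

> **Algorithm 1: Privatized release of the spectrum**
>
> **Input:** the dataset $X$ and the privacy parameter $\varepsilon$.
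>
> 1. If $h>1/4$, set $\hat t=0$ and go to step 4. Otherwise set $P_0=[0,1]^d$.
> 2. For $j=1,\dots,J$, sample $P_j$ from the cells $P\in\mathcal P_j$ contained in $P_{j-1}$, with probability proportional to $\exp\{-\varepsilon D(X,P)/(2J)\}$.
> 3. Let $\hat t$ be a representative of $P_J$ fixed in advance.
> 4. Let $\hat\lambda_i$ be the average of the decreasing quantile function of $\mu_{\hat t}$ over $((i-1)/n,i/n)$.
>
> **Output:** $\mu_{\hat t}$ and $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_K)$.

**Theorem 2** (Upper bound). *Under Assumption 1, Algorithm 1 is $\varepsilon$-DP on $\mathbb R^{n\times d}$. If Assumption 2 also holds, then*
$$
\mathbb E\,W_1(\mu_{\hat t},\mu_t)+\mathbb E\,K^{-1}\|\hat\lambda-\lambda\|_1\le CL^{14}\phi_n(\varepsilon).
$$

**Remark 1.** The vector $\hat t$ only indexes a Marchenko–Pastur law. We do not claim that it estimates the population eigenvalues at this rate.

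### 3.3 Lower bounds

**Theorem 3** (Lower bounds). *Under Assumption 1:*

*(a) $\mathcal R_n(\varepsilon,\delta)\ge c(n^{3/2}\varepsilon)^{-4/5}-CL^{10}/n$ for $0\le\delta\le n^{-3}$;*

*(b) $\mathcal R_n(\varepsilon,0)\ge c(n\varepsilon)^{-2}-CL^{10}/n$;*

*(c) $\mathcal R_n(\varepsilon,0)\ge c/n$.*

Using (c) to absorb the subtracted terms and combining with Theorem 2 gives the minimax rate.

**Corollary 1.** *Under Assumption 1,*
$$
cL^{-10}\phi_n(\varepsilon)\le\mathcal R_n(\varepsilon,0)\le CL^{14}\phi_n(\varepsilon).
$$
*The same bounds hold for $\mathcal R_n(\varepsilon,\delta)$ if $\delta\le n^{-3}$ and $n^{-2/3}\le\varepsilon\le n^{-1/4}L^{-13}$.*

**Remark 2.** The hard populations are Gaussian, so the lower bounds also apply to the sub-Gaussian class of Sang et al. (2025). Their privacy guarantee holds with high probability over the data, whereas Definition 1 concerns all datasets. The Laplace release meets Definition 1 once the rows are clipped to the norm used to calibrate its noise.

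### 3.4 Power study

Suppose that $\|\Sigma\|\le c_0$ for a known constant $c_0\ge1$. Run Algorithm 1 on $X/\sqrt{c_0}$ and put $t_0=(1/c_0,\dots,1/c_0)$. Reject $H_0:\Sigma=I_d$ when $W_1(\mu_{\hat t},\mu_{t_0})>L^{15}\phi_n(\varepsilon)$.

**Corollary 2.** *For centered Gaussian data under Assumption 1, this $\varepsilon$-DP test has size tending to zero. Its power tends to one uniformly over all $\Sigma$ with $\|\Sigma\|\le c_0$ and*
$$
\max\big\{|d^{-1}\operatorname{Tr}\Sigma-1|,\ d^{-1}\|\Sigma-I_d\|_F^2\big\}\ge L^{16}\phi_n(\varepsilon).
$$

Indeed, expanding (2.3) at infinity shows that $\mu_t$ has mean $n^{-1}\sum t_a$ and variance $n^{-1}\sum t_a^2$. Both are Lipschitz in $W_1$ for laws on $[0,R]$. The displayed maximum is therefore at most $Cc_0^2W_1(\mu_t,\mu_{t_0})$, where $t$ is the spectrum of $\Sigma/c_0$. Theorem 2 and Markov's inequality complete the proof.

For fixed $\varepsilon$, the release thus detects $\Sigma=(1+u)I_d$ at $|u|$ of order $1/n$ up to logarithms, compared with the rate $1/\sqrt n$ of Sang et al. (2025). We do not claim that this test is minimax.

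## 4 Concluding remarks

For Gaussian data in the proportional regime, Corollary 1 determines up to logarithms how accurately the sample spectrum can be privatized. Three limitations remain.

First, we have no efficient way to compute the scores in Algorithm 1, and the logarithmic factors are large. For these reasons we report no numerical study. Second, Theorem 1 uses rotational invariance, so the upper bound is proved only for Gaussian populations. Third, the lower bound $(n\varepsilon)^{-2}$ uses pure privacy. We leave open the rate under approximate privacy outside the range in Corollary 1.

## A Proof of main results

### A.1 Proof of Theorem 1

We use the Maurey–Pisier inequality (Pisier, 1986). If $\Phi$ is Lipschitz, $V,V'$ are independent standard Gaussian vectors, and $p\ge2$, then
$$
\mathbb E|\Phi(V)-\Phi(V')|^p\le(\pi\sqrt p/2)^p\,\mathbb E\|\nabla\Phi(V)\|_2^p.
$$

Write $X=Z\Sigma^{1/2}$ and $N=n-k$, and put $\Phi(Z_I)=f(s(Z_I\Sigma^{1/2}))$. Singular values are 1-Lipschitz in Frobenius norm, so $\|\nabla\Phi\|_F^2\le1/n$ almost everywhere. Also, $\Phi$ is invariant under left multiplication by orthogonal matrices. Hence $\nabla\Phi(Z_I)$ has the same law as $O\nabla\Phi(Z_I)$, where $O$ is an independent Haar orthogonal matrix.

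Fix $I,I'$. Let $\Pi$ project onto the coordinates in $I\setminus I'$, of which there are $k'\le k$. For a uniform unit vector $u\in\mathbb R^N$ and even $p$, the moments of the beta distribution give
$$
\mathbb E\|\Pi u\|_2^p=\prod_{i=0}^{p/2-1}\frac{k'+2i}{N+2i}\le\Big(\frac{k+p}{N}\Big)^{p/2}.
$$
Condition on $Z_I$ and apply Minkowski's inequality in $L^{p/2}$ to the squared column norms of $\Pi O\nabla\Phi(Z_I)$. This yields
$$
\mathbb E\|\Pi\nabla\Phi(Z_I)\|_F^p\le\Big(\frac{k+p}{nN}\Big)^{p/2}.
$$
Given the rows in $I\cap I'$, the variables $\Phi(Z_I)$ and $\Phi(Z_{I'})$ are the same function of two independent Gaussian blocks. Therefore
$$
\|\Phi(Z_I)-\Phi(Z_{I'})\|_{L^p}\le C\sqrt{p(k+p)}/n.
$$
Take $p=2\lceil5kL\rceil$. By Markov's inequality, the absolute difference exceeds $C_1kL/n$ with probability at most $e^{-p}\le n^{-10k}$. A union bound over at most $n^{2k}$ pairs finishes the proof. ∎

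### A.2 Proof of Lemma 3

Put $\theta=k/n$. The matrix $n^{-1}X_IX_I^\top$ has the law of $B_d$, where $B_a=n^{-1}\sum_{l\le a}t_l\xi_l\xi_l^\top$ and the $\xi_l$ are independent $\mathcal N(0,I_{n-k})$ vectors. Fix $z\in\mathbb C^+$, and write $\eta=\operatorname{Im}z$, $g=g_{t,\theta}(z)$ and $\rho=-\operatorname{Im}g$. In Steps 1–3 we assume $n\eta\rho\ge L^8$.

**Step 1. Define a deterministic path.** Set
$$
b_a=\frac{t_a}{1-t_ag},\qquad z_a=\frac{1-\theta}g+\frac1n\sum_{l\le a}b_l,\qquad \eta_a=\operatorname{Im}z_a.
$$
Then $z_d=z$ by (2.3). Direct calculation gives
$$
\Delta_a:=\eta_{a-1}-\eta_a=\frac{\rho|b_a|^2}n,\qquad |b_a|\le\frac1\rho,\qquad |z_a-z_{a-1}|\le\frac\eta{L^8},\qquad \eta_0\le\frac1\rho\le n\eta.
$$
Comparing sums with integrals, we get
$$
\sum_{l\le d}\frac{\Delta_l}{\eta_l}\le CL,\qquad \sum_{l\le a}\frac{\Delta_l}{\eta_l^{j+1}}\le\frac C{\eta_a^{j}}\quad(j=1,2).\tag{A.1}
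$$
Let $e_a=n^{-1}\operatorname{Tr}(z_a-B_a)^{-1}-g$, so that $e_0=0$. Let $\mathcal E_a$ be the event $|e_a|\le L^4/(n\eta_a)$.

**Step 2. Expand one increment.** Work on $\mathcal E_{a-1}$, and write $b=b_a$. Put $G=(z_a-B_{a-1})^{-1}$ and $G_-=(z_{a-1}-B_{a-1})^{-1}$. For $j=1,2$, let
$$
m_j=n^{-1}\operatorname{Tr}G^j,\qquad u_j=n^{-1}\xi_a^\top G^j\xi_a-m_j.
$$
We have $n^{-1}\|G_-\|_F^2=-\operatorname{Im}(g+e_{a-1})/\eta_{a-1}$ and $|e_{a-1}|\le\rho L^{-4}$. Corresponding eigenvalues of $G$ and $G_-$ have ratio $1+O(L^{-8})$. Thus
$$
|m_2|\le n^{-1}\|G\|_F^2\le(1+2L^{-4})\rho/\eta_a.\tag{A.2}
$$
The identity $G_-=G+(b/n)G^2+(b/n)^2G^2G_-$ gives
$$
m_1=g+e_{a-1}-\frac{bm_2}n+O\Big(\frac{\Delta_a}{n\eta_a^2}\Big).
$$

Given $\xi_1,\dots,\xi_{a-1}$, each $u_j$ is a centered weighted sum of independent $\chi_1^2$ variables. Its sub-exponential norm is at most
$$
C\|G^j\|_F/n\le C\eta_a^{1-j}\sqrt{\rho/(n\eta_a)}.
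$$
Except with conditional probability $n^{-30}$, each $|u_j|$ is at most $CL$ times this bound. In that case $x:=b(m_1+u_1-g)$ satisfies
$$
x=b(u_1+e_{a-1})+O\Big(\frac{|b|}{n\eta_a}\Big),\qquad |x|\le CL|b|\sqrt{\frac\rho{n\eta_a}}\le CL^{-3}.
$$

The Sherman–Morrison formula reads
$$
e_a=m_1-g+\frac bn\cdot\frac{m_2+u_2}{1-x}.
$$
Since $|u_2x|+|m_2||x|^2\le CL^2|b|\rho/(n\eta_a^2)$, expanding the fraction gives
$$
e_a=\Big(1+\frac{b^2m_2}n\Big)e_{a-1}+M_a+O\Big(\frac{L^2\Delta_a}{n\eta_a^2}\Big),\qquad M_a:=\mathbf 1_{\mathcal E_{a-1}}\frac bn(u_2+bm_2u_1).\tag{A.3}
$$

**Step 3. Sum the increments.** The $M_a$ are martingale differences with conditional sub-exponential norms at most $C\Delta_a^{1/2}/(n\eta_a^{3/2})$. By (A.1) and the martingale Bernstein inequality, $|\sum_{l\le a}M_l|\le CL/(n\eta_a)$ except with probability $n^{-30}$.

Discard all the exceptional events, whose total probability is at most $Cn^{-29}$. As long as $\mathcal E_0,\dots,\mathcal E_{a-1}$ hold, (A.1)–(A.3) imply
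$$
|e_a|\le\frac{CL^2}{n\eta_a}+\sum_{l\le a}\kappa_l|e_{l-1}|,\qquad \kappa_l:=(1+2L^{-4})\frac{\Delta_l}{\eta_l}.
$$
Because $1+\Delta_l/\eta_l=\eta_{l-1}/\eta_l$ and $\eta_0/\eta\le n$,
$$
\prod_{l<l'\le a}(1+\kappa_{l'})\le(\eta_l/\eta_a)^{1+2L^{-4}}\le2\eta_l/\eta_a.
$$
The discrete Gronwall inequality and (A.1) now give $|e_a|\le CL^3/(n\eta_a)$, so $\mathcal E_a$ holds. By induction, $|e_d|\le L^4/(n\eta)$.

**Step 4. Treat the remaining points.** For any finite measure $\nu$, the function $v\mapsto v|\operatorname{Im}g_\nu(u+iv)|$ is nondecreasing and tends to the mass of $\nu$. Also $|g_\nu'(u+iv)|\le|\operatorname{Im}g_\nu(u+iv)|/v$.

If $n\eta\rho<L^8$, move vertically up from $z$ to the height $\eta_*$ at which equality holds, and apply Step 3 there. At each height $v\in[\eta,\eta_*]$, both transforms then have derivative at most $2L^8/(nv^2)$ in modulus. Integration bounds their difference at $z$ by $5L^8/(n\eta)$.

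Both transforms are $n^4$-Lipschitz on $\Omega$. A union bound over an $n^{-7}$-net of size $Cn^{16}$ proves (3.1).

**Step 5. Deduce the Wasserstein bound.** By (2.1),
$$
W_1(\nu_X,\mu_t)\le\int_{\mathbb C^+\cap\{|z|\le R\}}|g_{\nu_X}-g_t|\,\mathrm dA+(\lambda_1-R)_+.
$$
On the event (3.1), the part of the integral in $\Omega$ is at most $CL^{10}/n$. Integrating the kernel $|z-x|^{-1}$ bounds the remaining strip by $CL/n^2$. It also bounds the whole integral by $C$ on any event. Finally, $\mathbb P(\sqrt{\lambda_1}>1+\sqrt Y+u)\le e^{-nu^2/2}$ for $u>0$ (Davidson and Szarek, 2001), so $\mathbb E(\lambda_1-R)_+\le Ce^{-cn}$. ∎

### A.3 Proof of Lemma 4

For $w_0\in\mathbb C^+$, let $r(w_0)=\operatorname{dist}(w_0,[0,\infty))\asymp|w_0|\arg w_0$. Split the region in the lemma dyadically in modulus and argument. A piece with argument of order $\beta_l$ is covered by $O(1/\beta_l)$ discs with centers $w_0$ in the piece and radii $r(w_0)/4$. Hence $O(L/\beta_j)$ discs cover the region.

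On each doubled disc, $\psi_t$ is analytic and $|\psi_t|\le2n+C/\beta_j\le3n$. Its Taylor coefficients in the variable $2(w-w_0)/r(w_0)$ are therefore at most $3n$ in modulus. This variable has modulus at most $1/2$ on the original disc.

Round the real and imaginary parts of the first $\lceil10L\rceil$ coefficients to multiples of $n^{-6}$. Two functions with the same rounded coefficients differ by at most $n^{-5}$ on that disc. Classify $t$ by these coefficients on all discs at levels $l\le j$. The resulting partitions are nested, and
$$
\log|\mathcal P_j|\le\sum_{l\le j}CL^3/\beta_l\le CL^3/\beta_j.\qquad∎
$$

### A.4 Proof of Theorem 2

Each score is a Hamming distance to a fixed nonempty set, so it has sensitivity one. Privacy follows from Lemma 1 and composition.

If $h>1/4$, both risks are bounded by a constant and the claim follows. Assume $h\le1/4$. The definitions give
$$
h^2\ge\frac{L^{12}}n,\qquad h^5\ge\frac{L^{30}}{n^3\varepsilon^2},\qquad h\ge\frac{L^6}{n\varepsilon},\qquad \beta_j\ge ch,\qquad J\le L.\tag{A.4}
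$$

**Step 1. Bound the selected scores.** The score of a cell is the minimum of the scores of its children, and $D(X,P_0)=0$ when $X\in\mathcal G_t$. Use (3.2), and Lemma 1 with $u=4L$. With probability at least $1-n^{-3}$, we have $X\in\mathcal G_t$ and, for every $j$,
$$
D(X,P_j)\le\frac{2J}\varepsilon\sum_{l\le j}\Big(\frac{CL^3}{\beta_l}+4L\Big)\le k_j:=\Big\lceil\frac{L^5}{\beta_j\varepsilon}\Big\rceil.
$$
We work on this event through Step 4. By (A.4),
$$
\theta_j:=k_j/n\le 2h/(L\beta_j)\le1/2.\tag{A.5}
$$
For some $t^{(j)}\in P_j$, a dataset in $\mathcal G_{t^{(j)}}$ agrees with $X$ on a set of $n-k_j$ rows. Apply the definitions of both typical sets to these rows. We obtain vectors, depending on $j$, such that
$$
s\in\mathcal S_{t,k_j},\qquad s'\in\mathcal S_{t^{(j)},k_j},\qquad \|s-s'\|_2\le2C_1k_jL/n.\tag{A.6}
$$

**Step 2. Reduce to an area integral.** Put $\alpha_r=h/\sqrt r$ and
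$$
U=\{re^{i\alpha}:16h^2\le r\le R,\ \alpha_r\le\alpha\le\pi-\alpha_r\}.
$$
Writing $\eta=\operatorname{Im}z$, we have
$$
\eta\ge\tfrac12h|z|^{1/2}\ge2h^2\ \text{ on }U,\qquad \int_U\frac{\mathrm dA}{|z|\eta}\le CL^2.\tag{A.7}
$$
Let $F(z)=z\{g_t(z)-g_{\hat t}(z)\}$. On the circle of radius $r$,
$$
\int_0^{\alpha_r}|F|\,\mathrm d\alpha\le\int_{\alpha_r}^{2\alpha_r}|F|\,\mathrm d\alpha+\alpha_r\int_0^{2\alpha_r}|\partial_\alpha F|\,\mathrm d\alpha,
$$
and likewise near $\alpha=\pi$. By Lemma 6, the integral of the last term over a dyadic block $r\in[\varrho,2\varrho]$ is at most
$$
\frac h{\sqrt\varrho}\int_0^{2h/\sqrt\varrho}C\varrho\log\frac2{\sin\alpha}\,\mathrm d\alpha\le Ch^2L.
$$
There are $O(L)$ blocks, and the radii below $16h^2$ contribute at most $16h^2$ to $W_1$. Hence (2.1) gives
$$
W_1(\mu_t,\mu_{\hat t})\le\int_U|g_t-g_{\hat t}|\,\mathrm dA+Ch^2L^2.\tag{A.8}
$$
By Lemma 5(a), $\arg w_{\hat t}(z)\ge\arg z\ge\beta_J$ on $U$. Thus $U$ is the union of the sets
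$$
U_j=\{z\in U:\beta_j\le\arg w_{\hat t}(z)<2\beta_j\},\qquad1\le j\le J.
$$

**Step 3. Compare the laws at the reduced sample size.** Fix $j$ and write $\beta=\beta_j$, $\theta=\theta_j$. For $z\in U_j$, put
$$
w=w_{\hat t}(z),\qquad \zeta=z-\theta w.
$$
Lemma 5(c) and (A.7) give $\operatorname{Im}w\le C\beta\eta/h$. By (A.5),
$$
\theta\operatorname{Im}w\le\eta/2.\tag{A.9}
$$
Consequently $\operatorname{Im}\zeta\ge\eta/2\ge1/n$, $\zeta\in\Omega$ and $g_{\hat t,\theta}(\zeta)=1/w$.

Both $\hat t$ and $t^{(j)}$ lie in $P_j$, and $1/n\le|w|\le C$ by Lemma 5(b). By Lemma 4, the point $\zeta'=\psi_{t^{(j)}}(w)-\theta w$ is within $n^{-5}$ of $\zeta$. Since $g_{t^{(j)},\theta}(\zeta')=1/w$, it follows that $|g_{t^{(j)},\theta}(\zeta)-1/w|\le Cn^{-3}$.

Let $\nu=\nu_s$ and $\nu'=\nu_{s'}$, with $s,s'$ from (A.6). Set $\Delta=|g_{t,\theta}(\zeta)-1/w|$ and $e_*=3L^9/(n\eta)$. By (3.1),
$$
|g_\nu(\zeta)-g_{t,\theta}(\zeta)|\le e_*,\qquad |g_{\nu'}(\zeta)-1/w|\le e_*.\tag{A.10}
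$$
Define
$$
H(\zeta)^2=\frac1n\sum_i(s_i-s_i')^2\Big(\frac1{|\zeta-s_i^2|^2}+\frac1{|\zeta-s_i'^2|^2}\Big),\qquad
\kappa_\nu^2=\int\frac{x\,\mathrm d\nu(x)}{|\zeta-x|^2}=-\frac{\operatorname{Im}\{\zeta g_\nu(\zeta)\}}{\operatorname{Im}\zeta}.
$$
Factoring $s_i^2-s_i'^2$ and applying the Cauchy–Schwarz inequality gives $|g_\nu(\zeta)-g_{\nu'}(\zeta)|\le(\kappa_\nu+\kappa_{\nu'})H(\zeta)$. Hence
$$
\Delta\le2e_*+(\kappa_\nu+\kappa_{\nu'})H(\zeta).
$$
Since $0<\arg z\le\arg w<2\beta$, we have $-\operatorname{Im}(\zeta/w)=-\operatorname{Im}(z/w)\le2\beta|z|/|w|$. Together with (A.10), this yields
$$
\kappa_\nu^2+\kappa_{\nu'}^2\le\frac C\eta\Big\{\frac{\beta|z|}{|w|}+|\zeta|(\Delta+e_*)\Big\}.
$$
Substitute this bound, and absorb $\Delta/2$ using the arithmetic–geometric mean inequality. We obtain
$$
\Delta\le C\Big\{e_*+H(\zeta)\sqrt{\frac{\beta|z|}{|w|\eta}}+\frac{|\zeta|}\eta H(\zeta)^2\Big\}.\tag{A.11}
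$$

**Step 4. Return to the full sample size.** We first check that
$$
\frac{|w||\zeta|}{|z|\eta}\le\frac{C\beta^2}{h^3}.\tag{A.12}
$$
If $j\ge2$, then $\operatorname{Re}w>0$. In this case (2.2) and (A.9) give $|\zeta|\le|z|$, while Lemma 5(c) and (A.7) give $|w|/\eta\le C/h$. This suffices because $\beta\ge ch$. If $j=1$, then $\beta=\pi/2$, $|w|\le C$, $|\zeta|\le|z|+Ch\le C|z|/h$ and $\eta\ge h^2$. So (A.12) holds again.

Lemma 7 gives $|g_t(z)-g_{\hat t}(z)|\le C|w|\Delta/|z|$. By (A.11), (A.12) and $|w|\le C$,
$$
|g_t(z)-g_{\hat t}(z)|\le C\Big\{\frac{L^9}{n|z|\eta}+H(\zeta)\sqrt{\frac\beta{|z|\eta}}+\frac{\beta^2}{h^3}H(\zeta)^2\Big\}.\tag{A.13}
$$

The map $z\mapsto\zeta$ is injective on $U_j$, because $\zeta$ determines $w=w_{\hat t,\theta}(\zeta)$ and hence $z$. Its derivative $1-\theta w_{\hat t}'(z)$ has modulus at least $1/2$, by Lemma 5(a) and (A.9). Also $\int_\Omega|\zeta-x|^{-2}\mathrm dA\le CL$ for every real $x$. Therefore (A.4) and (A.6) imply
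$$
\int_{U_j}H(\zeta(z))^2\,\mathrm dA(z)\le4\int_\Omega H^2\,\mathrm dA\le\frac{CL\|s-s'\|_2^2}n\le\frac{CL^{13}}{\beta^2n^3\varepsilon^2}\le\frac{Ch^5}{\beta^2L^{17}}.
$$
Integrate (A.13), using (A.7), the Cauchy–Schwarz inequality and $\beta\ge ch$:
$$
\int_{U_j}|g_t-g_{\hat t}|\,\mathrm dA\le C\Big\{\frac{L^{11}}n+\frac{h^{5/2}}{\beta^{1/2}L^{7}}+\frac{h^2}{L^{17}}\Big\}\le\frac{Ch^2}L.
$$

**Step 5. Conclude.** Summing over $j$ in (A.8) gives $W_1(\mu_{\hat t},\mu_t)\le Ch^2L^2=CL^{14}\phi_n(\varepsilon)$. The exceptional event of Step 1 adds at most $Rn^{-3}$ to the expectation. Jensen's inequality on each quantile interval gives
$$
K^{-1}\|\hat\lambda-\lambda\|_1\le Y\,W_1(\mu_{\hat t},\nu_X).
$$
The triangle inequality and Lemma 3 finish the proof. ∎

### A.5 Proof of Theorem 3

**Step 1. Construct the hard family.** Fix a small constant $b\in(0,1/8]$ and an integer $m\ge1$. Put $q=\lfloor b^3n/m^2\rfloor$. For two choices of $m$, we will show that the risk is at least
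$$
c/m^2-CL^{10}/n.\tag{A.14}
$$
This is trivial if $q=0$, so assume $q\ge1$. Then $m\le\sqrt n$, and $mq\le K/2$ when $b$ is small.

For $\omega\in[-1,1]^m$, set
$$
\tau_j=\frac12+\frac{j-1/2}{2m}+\frac{\omega_j}{8m},\qquad
\Sigma_\omega=\operatorname{diag}(\tau_1I_q,\dots,\tau_mI_q,0),\qquad
Q_\omega=\frac qn\sum_{j=1}^m\delta_{\tau_j}+\Big(1-\frac{mq}n\Big)\delta_0.
$$
The $\tau_j$ are increasing and lie in $[1/2,1]$. Hence
$$
W_1(Q_\omega,Q_{\omega'})=\frac q{8mn}\|\omega-\omega'\|_1.\tag{A.15}
$$
Let $t$ be the spectrum of $\Sigma_\omega$. We claim that, with $C$ independent of $b$,
$$
W_1(\mu_t,Q_\omega)\le Cbq/n.\tag{A.16}
$$

Take $u=\tau_j\pm b/m$. For $l\ne j$, we have $u-\tau_l=(j-l+\vartheta_l)/(2m)$ with $|\vartheta_l|\le3/4$. Thus
$$
\gamma_t(u)\le\frac qn\Big(\frac{m^2}{b^2}+Cm^2\Big)\le Cb<1.
$$
Using $\tau_lu/(u-\tau_l)=u^2/(u-\tau_l)-u$, we also get
$$
|\psi_t(u)-u|\le\frac{Cb^3}m\Big(\frac1b+a_j\Big),\qquad a_j:=\Big|\sum_{l\ne j}\frac1{j-l}\Big|.
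$$
Here $a_j\le\sum_{i=j}^m1/i+\sum_{i=m-j+1}^m1/i$, so $\sum_ja_j\le2m$.

By Lemma 8, the quantiles of $\mu_t$ that are matched with the atom $\tau_j$ of $Q_\omega$ lie between $\psi_t(\tau_j-b/m)$ and $\psi_t(\tau_j+b/m)$. Letting $u\downarrow0$ in the same lemma shows that the remaining mass of $\mu_t$ is at zero. Summing the displacements proves (A.16).

**Step 2. Reduce to estimating $\omega$.** Given a private release $\hat\lambda$ with maximal risk $\mathcal R$, let
$$
\hat\nu=n^{-1}\sum_{i\le K}\delta_{\hat\lambda_i}+(1-K/n)\delta_0.
$$
Let $\hat\omega$ be a measurable minimizer of $W_1(\hat\nu,Q_{\omega'})$ over $\omega'\in[-1,1]^m$. It inherits the privacy of $\hat\lambda$. By (A.15), (A.16) and Lemma 3,
$$
\frac q{8mn}\,\mathbb E\|\hat\omega-\omega\|_1\le2\,\mathbb E\,W_1(\hat\nu,Q_\omega)\le2\Big(\mathcal R+\frac{CL^{10}}n+\frac{Cbq}n\Big).
$$
Give the $\omega_j$ independent priors with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. For small $b$, the bound (A.14) follows once we show that, under this prior,
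$$
\mathbb E\|\hat\omega-\omega\|_1\ge m/100.\tag{A.17}
$$

**Step 3. Prove (a).** We may take $\delta=n^{-3}$, so that $\delta\le\varepsilon^2/m$. Let $m=\lceil3(n^{3/2}\varepsilon)^{2/5}\rceil$, and suppose that (A.17) fails. If $x^{(j)}$ is the $j$th block of an observation $x$, the score for $\omega_j$ is
$$
S_j(x)=\frac1{16m\tau_j}\Big(\frac{\|x^{(j)}\|_2^2}{\tau_j}-q\Big).
$$
Given $\omega$, these scores are independent and centered, with variances at most $\sigma^2:=n/m^4$.

The prior vanishes at $\pm1$ and has Fisher information $\pi^2$. Differentiating under the expectation and integrating by parts gives
$$
\sum_{i=1}^n\mathbb E\{\hat\omega_jS_j(x_i)\}=1-\mathbb E\Big\{(\hat\omega_j-\omega_j)\frac{p'(\omega_j)}{p(\omega_j)}\Big\}\ge1-\pi\{\mathbb E(\hat\omega_j-\omega_j)^2\}^{1/2}.
$$
Since $|\hat\omega_j-\omega_j|\le2$, the average squared error is at most $1/50$. With $A_i=\langle\hat\omega,S(x_i)\rangle$, it follows that
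$$
\sum_i\mathbb EA_i\ge m(1-\pi/\sqrt{50})\ge m/2.\tag{A.18}
$$

Let $A_i'=\langle\hat\omega',S(x_i)\rangle$, where $\hat\omega'$ is computed after replacing $x_i$ by an independent copy. Given $\omega$, we have $\mathbb EA_i'=0$, $\mathbb EA_i'^2\le m\sigma^2$ and $\mathbb EA_i^2\le m^2\sigma^2$. Privacy gives
$$
\mathbb P(A_i>u)\le e^\varepsilon\mathbb P(A_i'>u)+\delta,\qquad \mathbb P(A_i<-u)\ge e^{-\varepsilon}\mathbb P(A_i'<-u)-\delta.
$$
Integrate over $0\le u\le T:=m\sigma/\sqrt\delta$, and bound the tails beyond $T$ by second moments. This yields
$$
\mathbb EA_i\le2\varepsilon\,\mathbb E|A_i'|+2\delta T+2m^2\sigma^2/T\le6\varepsilon\sqrt m\,\sigma.
$$
With (A.18), we get $m^{5/2}\le12n^{3/2}\varepsilon$, contradicting the choice of $m$. Thus (A.17) holds, and (A.14) gives (a).

**Step 4. Prove (b).** Take $m=\lceil n\varepsilon\rceil$. The prior density of $\omega$ is at most one, so Lemma 9 gives
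$$
\mathbb P(\|\hat\omega-\omega\|_1\le m/50)\le(2e^2/50)^m\le1/2.
$$
This implies (A.17), and hence (b).

**Step 5. Prove (c).** Let $N=\lfloor K/2\rfloor$ and $\Sigma=\operatorname{diag}(I_N,0)$. The vector $V=n(\lambda_1,\dots,\lambda_N)$ has the Wishart eigenvalue density (Muirhead, 1982, Section 3.2)
$$
f(x)=\frac1{Z_1}\prod_{i<j}(x_i-x_j)\prod_ix_i^{(n-N-1)/2}e^{-x_i/2},\qquad x_1>\dots>x_N>0,
$$
where
$$
Z_1=2^{nN/2}\pi^{-N/2}\prod_{j=1}^N\Gamma\Big(\frac j2\Big)\Gamma\Big(\frac{n-N+j}2\Big).
$$
The Laguerre–Selberg integral gives $\int f^2=Z_1^{-2}\prod_{j=1}^N\Gamma(j)\Gamma(n-N+j-1)$. The duplication formula implies $\Gamma(k)\le2^k\sqrt k\,\Gamma(k/2)^2$. Hence
$$
\int f^2\le(2\pi)^N\prod_{j=1}^N\frac{\sqrt{j(n-N+j)}}{n-N+j-1}\le(4\pi)^N.
$$
The density $f$ is log-concave, so $f((x+x_0)/2)^2\ge f(x)f(x_0)$. Integrating in $x$ shows that $\sup f\le2^N\int f^2\le(8\pi)^N$.

By Lemma 9, every $\varepsilon$-DP estimate $\hat V$ satisfies
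$$
\mathbb P(\|\hat V-V\|_1\le uN)\le e^n(16\pi eu)^N.
$$
Since $N\ge n/(3Y)$, this is at most $1/2$ for a small constant $u$. The risk is therefore at least $uN/(2nK)\ge c/n$. ∎

## B Technical lemmas

Throughout this appendix, $t,t'\in[0,1]^d$ and $d\le Yn$.

**Lemma 5.** *Let $z\in\mathbb C^+$ and $w=w_t(z)$.*

*(a) We have $1-\gamma_t(w)=\operatorname{Im}z/\operatorname{Im}w$ and $\arg z\le\arg w$. Moreover, $\operatorname{Re}w_t'(z)>0$ and $|w_t'(z)|\le\operatorname{Im}w/\operatorname{Im}z$.*

*(b) We have $c|z|\le|w|\le|z|+C$.*

*(c) If $|z|\le R$, then $\operatorname{Im}w\le C|z|^{1/2}\arg w$. If also $\operatorname{Re}w\ge0$, then $|w|\le C|z|^{1/2}$.*

*Proof.* Write $\gamma=\gamma_t(w)$ and $v=\operatorname{Im}w$.

(a) The first two claims follow from (2.2). The third follows from $w_t'=1/\psi_t'(w)$ and $|1-\psi_t'(w)|\le\gamma<1$. The fourth is the Schwarz–Pick lemma.

(b) The Cauchy–Schwarz inequality gives $|z/w-1|\le\sqrt{Y\gamma}\le\sqrt Y$. Writing $t_aw/(w-t_a)=t_a+t_a^2/(w-t_a)$ gives $|z-w|\le Y+\sqrt Y$ in the same way.

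(c) One of $\gamma$ and $1-\gamma$ is at least $1/2$. If $\operatorname{Re}w\ge0$, then (2.2) implies $|z|\ge\max\{(1-\gamma)|w|,\gamma|w|^2\}$. Hence $|w|\le C|z|^{1/2}$, and $v\le|w|\arg w$ gives the other claim.

If $\operatorname{Re}w<0$, then $\arg w>\pi/2$. We have $|z|\ge(1-\gamma)v$ and $|z|\ge|w|\,|\operatorname{Im}(z/w)|\ge\gamma v^2$. Thus $v\le C|z|^{1/2}$. ∎

**Lemma 6** (Uniform smoothness). *Let $\chi(z)=zg_t(z)$. For $\varrho>0$ and $0<\alpha<\pi$,*
$$
\int_\varrho^{2\varrho}|\partial_\alpha\chi(re^{i\alpha})|\,\mathrm dr\le C\varrho\log\frac2{\sin\alpha}.
$$

*Proof.* Put $z_0=\varrho e^{3\pi i/4}$, $w_0=w_t(z_0)$ and $\kappa=1-\gamma_t(w_0)$. Lemma 5 gives
$$
\varrho^2/|w_0|^2\le C\varrho/|w_0|\le C\kappa,\qquad |w_t'(z_0)|\le1/\kappa.
$$

We claim that $|\chi(z)|^2\le C\kappa$ for $|z|\le2\varrho$. Write $w=w_t(z)$. The claim is immediate if $|w|\ge|w_0|/2$. Otherwise, since $\arg w_0\ge3\pi/4$,
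$$
|w_0-t_a|^2-|w-t_a|^2\ge\tfrac34|w_0|^2\ge\tfrac13|w-w_0|^2.
$$
As $\chi(z)=1+n^{-1}\sum_at_a/(w-t_a)$, the Cauchy–Schwarz inequality gives
$$
|\chi(z)-\chi(z_0)|^2\le\frac Yn\sum_a\frac{t_a^2|w-w_0|^2}{|w-t_a|^2|w_0-t_a|^2}\le3Y\{\gamma_t(w)-\gamma_t(w_0)\}\le3Y\kappa.
$$
This proves the claim.

Next, $f(z)=iw_t'(\varrho z)$ maps $\mathbb C^+$ into itself. The Schwarz–Pick lemma gives $|f(i)|\le C|f(e^{3\pi i/4})|\le C/\kappa$. In the Nevanlinna representation
$$
f(z)=A+Bz+\int\frac{1+xz}{x-z}\,\mathrm d\sigma(x),
$$
we have $|A|+B+\sigma(\mathbb R)\le2|f(i)|$. For $z=re^{i\alpha}$ with $1\le r\le2$, the kernel has modulus at most
$$
2+\frac5{\max\{|r-|x||,\ \sin\alpha\}}.
$$
Integrating in $r$ and rescaling yields
$$
\int_\varrho^{2\varrho}|w_t'(re^{i\alpha})|\,\mathrm dr\le\frac{C\varrho}\kappa\log\frac2{\sin\alpha}.
$$
Finally, $|\partial_\alpha\chi|=|\chi-\chi^2w_t'|\le C+C\kappa|w_t'|$, and the lemma follows. ∎

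**Lemma 7** (Change of sample size). *Let $z\in\mathbb C^+$, $w=w_{t'}(z)$ and $0<\theta\le1/2$. If $\zeta=z-\theta w\in\mathbb C^+$, then*
$$
|g_t(z)-g_{t'}(z)|\le\frac{C|w|}{|z|}\,\big|g_{t,\theta}(\zeta)-1/w\big|.
$$

*Proof.* Put $w_1=w_t(z)$ and $w_2=w_{t,\theta}(\zeta)$. Taking imaginary parts in (2.3) shows that $\gamma_t(w_1)<1$ and $\gamma_t(w_2)<1-\theta$. Subtracting the two equations gives
$$
B(w_2-w_1)=\theta(w_2-w),\qquad B:=1-\frac1n\sum_a\frac{t_a^2}{(w_1-t_a)(w_2-t_a)}.
$$
By the Cauchy–Schwarz inequality, $\operatorname{Re}B\ge1-\sqrt{1-\theta}\ge\theta/2$. Hence $|B-\theta|\le|B|$, and
$$
|w_1-w|=|1-\theta/B|\,|w_2-w|\le|w_2-w|.
$$

If $|w_2-w|\le|w|/2$, then $|w_1|\ge|w_2|/3$. Thus $|1/w_1-1/w|\le3|1/w_2-1/w|$, which suffices because $|w|/|z|\ge c$. Otherwise $|w|\,|1/w_2-1/w|\ge1/3$, whereas $|1/w_1-1/w|\le C/|z|$ by Lemma 5(b). ∎

The next lemma is the deterministic form of exact separation (Bai and Silverstein, 1999).

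**Lemma 8.** *If $u>0$ differs from every $t_a$ and $\gamma_t(u)<1$, then*
$$
\mu_t\big((\psi_t(u),\infty)\big)=n^{-1}\#\{a:t_a>u\}.
$$

*Proof.* On the ray $w=u+iv$, $v>0$, we have $\gamma_t(w)<1$. So $\psi_t(w)\in\mathbb C^+$ and $g_t(\psi_t(w))=1/w$. On this ray,
$$
\int\log\{\psi_t(w)-x\}\,\mathrm d\mu_t(x)=\log w+\frac1n\sum_a\Big\{\log(w-t_a)-\log w+\frac{t_a}{w-t_a}\Big\}.
$$
Indeed, both sides have derivative $\psi_t'(w)/w$ and equal $\log w+o(1)$ at infinity. The point $\psi_t(u)$ is positive by (2.2), and it is not an atom of $\mu_t$ because $|g_t(z)|\le C/|z|$. Take imaginary parts and let $v\downarrow0$. ∎

**Lemma 9** (Volume bound). *Let $V\in\mathbb R^N$ be jointly distributed with $X$ and have density at most $M^N$. For every $\varepsilon$-DP mechanism $\hat V$ and every $u>0$,*
$$
\mathbb P\{\|\hat V(X)-V\|_1\le uN\}\le e^{n\varepsilon}(2euM)^N.
$$

*Proof.* Condition on $(X,V)$ and replace all $n$ rows of $X$ by zero. By privacy, the probability is at most $e^{n\varepsilon}\,\mathbb P\{\|\hat V(0)-V\|_1\le uN\}$. Here $\hat V(0)$ is independent of $V$, and an $\ell_1$ ball of radius $uN$ has volume $(2uN)^N/N!\le(2eu)^N$. ∎
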